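# Optimal Fault-Tolerant Evaluation of Formulas by Neurons with an Average Energy Budget

Claude

*Autonomous unpublished manuscript*

## Abstract

How many noisy neurons are needed to evaluate a Boolean formula of $N$ gates with error $\epsilon$? We consider neurons with at most $k$ synapses, each failing with probability $p$, and with Gaussian output noise of standard deviation $\sigma$. Every neuron has mean-square activity at most one, the inputs are unencoded $\pm1$ bits, and the answer is a noiseless vote of the neurons. In this model the threshold for synaptic failure is exactly $1-1/k$, however large $\sigma$ is. For $0<p<1-1/k$, the worst-case cost is $\Theta(\sigma^2N\log(N/\epsilon))$ neurons, provided $1\le\sigma\le N$ and $N\ge\log^2(\sigma N/\epsilon)$. Without synaptic failure, the logarithmic overhead can be beaten. For $p=0$, fixed $\sigma$, $\epsilon\ge2^{-N}$, and neurons that may apply any function to their $k$ inputs, the worst-case cost is $\Theta(N\log\log\cdots\log(N/\epsilon))$, with exactly $k$ logarithms.

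## I. Introduction

Reliable computation with unreliable parts has long been associated with a logarithmic cost. Von Neumann's method, made rigorous by Dobrushin and Ortyukov and by Pippenger, replaces $N$ perfect gates by $O(N\log N)$ faulty ones [1–3]. For parity, nothing smaller works [4]. The logarithm persists in the energy cost when each gate is assigned its own supply voltage in advance [5].

Zlokapa *et al.* [6] carried this theory over to neurons subject to synaptic failure and additive Gaussian noise. Using the grid code, they evaluate formulas with $O(N\,\mathrm{polylog}(N/\epsilon))$ neurons of bounded fan-in when $p<p_0$ and $\sigma<\sigma_0$. For a network with thousands of synapses per neuron, they estimate $p_0\approx0.7$ and $\sigma_0\approx1.4$. For Gaussian noise alone and unbounded fan-in, their logical neuron has size $e^{O(\sigma^2)}\log(1/\epsilon)$. They leave open whether better constructions exist.

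Here we determine how far these thresholds and overheads can be improved. The question needs a normalization, since Gaussian noise can otherwise be defeated by rescaling all signals. We use the usual one for a Gaussian channel, a bound on average energy.

A *network* has noiseless inputs $x_i\in\{\pm1\}$ and an ordered list of neurons. Each neuron has at most $k\ge2$ synapses, coming from inputs or earlier neurons. Fan-out is unrestricted, and parallel synapses are allowed. A synapse delivers the value of its source with probability $q=1-p$, and delivers $0$ otherwise. The *activity* $a_v$ of neuron $v$ is a measurable function of the delivered values, and its output is
$$y_v=a_v+\sigma Z_v,\qquad Z_v\sim\mathcal N(0,1).$$
All failures and noise variables are independent. The *energy budget* is
$$\mathbb E_x[a_v^2]\le1\quad\text{for every neuron }v\text{ and every input }x.\tag{1}$$
The answer is the sign of a sum of votes $\sum_v\psi_v(y_v)$, with ties counted as errors. A *point neuron* is one whose activity depends only on a weighted sum of the delivered values, as in Ref. [6].

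Let $M^*(N,\epsilon)$ be the least $M$ such that every formula of $N$ arbitrary two-input gates is evaluated, with error at most $\epsilon$ on every input, by a network of at most $M$ neurons obeying Eq. (1). Throughout, $\epsilon\le1/4$ and $N$ is sufficiently large in terms of the fixed parameters. Constants may depend on those parameters.

> **Theorem 1 (Both kinds of noise).** Fix $k\ge2$ and $0<p<1-1/k$. For every $\sigma\ge1$, with $L=\log(\sigma N/\epsilon)$,
> $$c\,\sigma^2N\log(N/\epsilon)\;\le\;M^*(N,\epsilon)\;\le\;C\,\sigma^2(N+L^2)L .$$
> The upper bound uses only point neurons. If instead $p>1-1/k$, then $M^*(N,\epsilon)\ge e^{c\sqrt N}$.

The two bounds agree up to a constant when $N\ge\max(\sigma,L^2)$. Four synapses per neuron thus tolerate any $p<0.75$ together with any amount of Gaussian noise, at a cost quadratic in $\sigma$.

> **Theorem 2 (Gaussian noise alone).** Fix $k\ge2$ and $\sigma>0$, and let $p=0$. For $\epsilon\ge2^{-N}$,
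> $$M^*(N,\epsilon)=\Theta\big(N\log^{(k)}(N/\epsilon)\big),$$
> where $\log^{(k)}$ is the $k$-fold iterated logarithm. The upper bound uses general neurons, which round their incoming signals before combining them.

Two synapses give overhead $\log\log N$, three give $\log\log\log N$, and so on. Both constructions use rare, large spikes. We also show that this is necessary: a fixed cap on peak activity restores a threshold in $\sigma$ and the logarithmic overhead.

The closest earlier model is that of Polyanskiy and Wu [7], who studied $k$-input gates with Gaussian noise and an average power constraint. They observed the absence of a signal-to-noise threshold under this constraint, and showed that one bit can be broadcast down a tree at any noise level. Their Proposition 19, extended in Ref. [8], bounds from below the error of a single output gate. This is why we read the answer from a population, as von Neumann did. We know of no earlier size bounds in their model.

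Theorem 2 draws on coding with feedback. Schalkwijk and Kailath [9] corrected Gaussian noise with rare, strong signals. Zigangirov [10] and Gallager and Nakiboğlu [11] obtained errors that decay as a tower of exponentials in the block length, and Ref. [11] proves a corresponding converse. A feedforward network has such feedback built in, because all receivers of a neuron see the same noisy output. We show how to use it when the components that detect and correct errors are themselves noisy, and that the fan-in then sets the height of the tower. Iterated logarithms also occur in tradeoffs between rounds and noisy queries [12].

The paper is organized as follows. Section II constructs networks that withstand both kinds of noise, and Sec. III treats Gaussian noise alone. Section IV proves the lower bounds, and Sec. V lists what remains open.

## II. Fault-tolerance against both kinds of noise

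We first describe two tools shared by both constructions (Sec. II A). We then introduce logical gates made of spiking neurons (Sec. II B) and assemble them into the network of Theorem 1 (Sec. II C).

### A. Overview of blocks and selectors

The first tool is a standard balanced decomposition of formulas, in the manner of Brent [13]. Let $n=N+1$ be the number of leaves. A *piece* is a subformula from which at most one smaller subformula has been removed, leaving a hole. Its *size* is the number of leaves that remain. Its *value* on input $x$ is the map from the bit in the hole to the output bit, taken to be constant if there is no hole. There are four possible values.

A piece of size $s\ge2$ splits into at most five pieces of size at most $s/2$. If it has a hole, walk from the root toward the hole, adding up the sizes of the subformulas that hang off the path. Cut at the first gate where the sum exceeds $s/2$. The parts above and below this gate have size at most $s/2$.

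What is left is a subformula without a hole (the entire piece, if it had none). If it has more than $s/2$ leaves, cut it at a lowest gate with more than $s/2$ leaves beneath it. The two operands and the remainder then have size at most $s/2$. Discard empty parts. The value of the piece follows from the values of its parts by a bounded number of two-argument operations.

Repeating this gives a tree of pieces, ending in pieces of size one whose values depend on a single input. From now on, "piece" means a node of this tree. Pieces with sizes in a range $(m,2m]$ are disjoint, so a piece of size $s$ contains at most $2s/m$ pieces of size greater than $m$. An *$m$-block* is a maximal piece of size at most $m$. The $m$-blocks partition the leaves, and
$$\#\{\text{pieces of size}>m\}\le 2n/m,\qquad\#\{m\text{-blocks}\}\le1+10n/m.\tag{2}$$

The second tool is a form of pulse-position signaling. Let neuron $0$ have activity zero, so that $y_0$ is pure noise. For $K\ge2$ a power of two, divide the real line into $K$ open intervals that $y_0$ hits with equal probability. We build one *copy* of a computation for each interval, and call the copy whose interval contains $y_0$ the *selected* copy. If only that copy runs, its neurons can afford amplitude of order $\sqrt K$. Since $0$ is an endpoint, a failed synapse from neuron $0$ selects nothing.

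### B. Logical gates from spiking neurons

In this section every activity is either $0$ or a *spike* of amplitude $A$. We use five kinds of point neuron, which spike under the following conditions on their delivered values:
$$\textstyle\sum_u y_u>\frac A2,\qquad y_u+y_w>\frac{3A}2,\qquad y_u-y_w>\frac A2,\qquad y_u\pm Ax_i>\frac{3A}2,\qquad y_0\in I .$$
The *ideal network* has the same synaptic failures and the same $y_0$, but no other Gaussian noise. The real and ideal networks have identical spikes whenever
$$|\sigma Z_v|<A/(2k)\quad\text{for all }v\ne0.\tag{3}$$
We analyze the ideal network and return to Eq. (3) at the end.

A *bundle* of width $R$ is a set of $R$ neurons. It is *silent* if none of them spikes, *active* otherwise, and *dense* if at least $\rho R$ of them spike. Appendix A shows that, if $kq>1$, there are constants $\rho,c>0$ for which the following gates exist at all sufficiently large widths $R$.

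| Gate | Output is dense if | No neuron of the gate spikes unless | Size |
|---|---|---|---|
| SELECT$(I)$ | $y_0\in I$ | $y_0\in I$ | $O(R)$ |
| READ$(S,i,b)$ | $S$ is dense and $x_i=b$ | $S$ is active and $x_i=b$ | $O(R)$ |
| OR$(S,T)$ | $S$ or $T$ is dense | $S$ or $T$ is active | $O(R)$ |
| AND$(S,T)$ | both are dense | both are active | $O(R)$ |
| REFRESH$(S)$ | $S$ is active | $S$ is active | $O(R^2)$ |
| UNLESS$(S,T)$ | $S$ is dense and $T$ is silent | $S$ is active | $O(R^2)$ |

In addition, the output of UNLESS is silent if $T$ is dense, and the input of REFRESH may have any width up to $R$. The third column holds with certainty. A gate *fails* if it breaks one of its other promises. Conditional on its inputs, this has probability at most $e^{-cR}$.

We store the value of a piece in a *register* of four bundles, one for each possible value. For a piece of size one, the register is filled by READ and OR gates driven by an enabling bundle. For a larger piece, it is computed from the registers of the parts by a bounded number of AND and OR gates, in disjunctive normal form.

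By the third column of the table, the bundles of wrong values are always silent. A register can therefore lose its value, but it never holds a wrong one. We call it dense if its correct bundle is dense. Evaluating a piece of size $s$ from the inputs in this way takes $O(s)$ gates.

### C. Reliable formulas from the logical gates

Take $A=C_2\sigma\sqrt L$, and let $K$ be the power of two in $[2A^2,4A^2)$. Running $K$ copies at width of order $L$ would already be reliable, but would cost $\sigma^2NL^2$ neurons. To save a factor of $L$, we run the copies at small width and repair lost values with backups. A backup is rarely needed, so many copies can share it within the budget.

Let $J=\lceil2\log_2L\rceil$. For a large integer constant $C_1$, put
$$R_j=C_1(j+1)\quad(0\le j<J),\qquad R_J=C_1\lceil J+1+L\rceil .$$
At stage $j$, every copy acquires a register of width $R_j$ for every $2^j$-block. At stage $0$, the copy with interval $I$ reads the inputs, enabled by SELECT$(I)$.

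At stage $j\ge1$, divide the copies into groups of $\min(2^j,K)$. Each $2^j$-block $B$ consists of at most five $2^{j-1}$-blocks. For each $B$, build the following at width $R_j$.

1. Each copy applies REFRESH to its registers for these smaller blocks, and combines them into a *provisional* register for $B$. Let $T$ be the OR of its four bundles.
2. Each copy forms the *request* UNLESS(SELECT$(I),T$).
3. Each group takes the OR of its requests. This enables a *backup*, which evaluates $B$ from the inputs.
4. Each copy forms its register for $B$, bundle by bundle, as the OR of the provisional register and AND(SELECT$(I)$, backup).

After stage $J$, each copy evaluates the pieces larger than $2^J$ at width $R_J$. A neuron in the root register of a copy votes for its bundle's answer when its output exceeds $A/2$.

*Reliability.* Condition on $y_0$. Call $B$ *good* at stage $j$ if none of the $O(2^j)$ gates built for it at that stage, in the selected copy or its group, fails. For large $C_1$,
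$$\Pr[B\text{ is not good}]\le C2^je^{-cR_j}\le2^{-j}/11.\tag{4}$$
If $B$ is good, its register in the selected copy is dense, whatever happened at earlier stages. For $j=0$ this is immediate. For $j\ge1$, every refreshed bundle is dense or silent, so the provisional register is also dense or silent. In the silent case, the request is dense and the backup supplies the value.

By the first bound in Eq. (4) at stage $J$, and a union bound over the blocks and the remaining gates, the selected root register is dense except with probability $Cn2^Je^{-cR_J}\le\epsilon/2$. No wrong bundle spikes, so the vote is then correct.

*Firing rates.* A neuron belonging to a copy spikes only if that copy is selected, which has probability $1/K$. A neuron of step 3 spikes only if the selected copy belongs to its group and has an active request. If $B$ is good at stage $j$ and its parts are good at stage $j-1$, then $T$ is dense and the request is silent. By Eq. (4), the request is active with conditional probability at most
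$$\big(2^{-j}+5\cdot2^{-(j-1)}\big)/11=2^{-j}.$$
These neurons therefore also spike with probability at most $(2^j/K)\,2^{-j}=1/K$.

*Size.* At stage $j$, the backups use $O(nR_j)$ neurons in each of at most $1+K2^{-j}$ groups. Everything else uses $O(R_j^2)$ neurons per copy and block. The final evaluation uses $O(KR_Jn2^{-J})$ neurons. By Eq. (2), the total is
$$M=O\Big(\sum_{j=0}^J\big[K(1+n2^{-j})R_j^2+nR_j\big]\Big)=O(Kn+KL^2+nL)=O\big(C_2^2\sigma^2L(N+L^2)\big).$$

*Gaussian noise.* Equation (3) is violated with probability at most $2M\exp(-C_2^2L/8k^2)$. Since $e^L=\sigma N/\epsilon$, a large constant $C_2$ makes this smaller than both $\epsilon/2$ and $1/(2A^2)$. The real network then has error at most $\epsilon$, and
$$\mathbb E_x[a_v^2]\le A^2\Big(\frac1K+\frac1{2A^2}\Big)\le1 .$$
This proves the upper bound of Theorem 1.

## III. Fault-tolerance against Gaussian noise alone

Now let $p=0$. A neuron that watches a gate can raise an alarm when the gate errs. Because the alarm is rare, it may be exponentially stronger than the gate. A second alarm, stronger again, can watch for a missed first alarm. We first arrange for each check to occupy only two synapses, which leaves room for $k-1$ successive alarms (Sec. III A). We then convert alarms into corrections (Sec. III B) and analyze the result (Sec. III C).

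### A. The checked gate

There are $k$ *levels* of neurons. For a large constant $C_0$, define
$$K_k\approx C_0\log(n/\epsilon),\qquad K_j\approx C_0\log K_{j+1}\quad(1\le j<k),$$
where $\approx$ means rounding up to a power of two. For large $n$ we have $K_1\le\dots\le K_k$. Moreover $K_1=O(\log^{(k)}(n/\epsilon))$, and $K_k=O(n)$ because $\epsilon\ge2^{-N}$.

A level-$j$ neuron emits a symbol from a subset of $\{0,\dots,24\}$, multiplied by $\sqrt{K_j}/40$. Its *reading* is the symbol in this subset whose scaled value is nearest to its output. All receivers obtain the same reading. The neuron is *misread* if the reading differs from the emitted symbol, which has probability at most $2e^{-cK_j}$ for some $c=c(\sigma)>0$. Inputs $x_i$ and indicators $\mathbf 1[y_0\in I]$ are read exactly.

Gates act on $\{0,1,2,3,4\}$, where $0$ means silence. The other symbols encode the values of pieces, and two of them also encode input bits. A gate for a function $f$ with $f(0,0)=0$ consists of two neurons of the same level. The first reads the arguments $s,t$ and emits the pair $(s,t)$, coded as $5s+t$. The second obtains a reading $(\hat s,\hat t)$ of that pair and emits $f(\hat s,\hat t)$. Let $\hat o$ be the reading of the second neuron. The gate has three *checks*:
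$$\hat s=s,\qquad\hat t=t,\qquad\hat o=f(\hat s,\hat t).\tag{5}$$
In a gate *enabled by* $s$, the first neuron emits $(0,0)$ whenever $s=0$, and the middle check becomes $\hat t=t\cdot\mathbf 1[\hat s\neq0]$.

In either case, **each check involves only two signals**, and all three checks hold exactly when neither neuron is misread.

A check of a level-$i$ gate has one *alarm* at each level $j$ with $i<j\le k$. This is a single neuron. It emits $1$ if the check is violated and the alarms of that check at levels $i+1,\dots,j-1$ all read $0$. Otherwise it emits $0$. Its fan-in is $2+(j-i-1)\le k$. Alarms have no checks of their own.

### B. Neural network implementation

Put $m_1=1$, $m_j=K_j$ for $2\le j\le k$, and $m_{k+1}=\infty$. The only $m_{k+1}$-block is the whole formula. Level $j$ has $K_j$ copies, all selected by the same $y_0$, so the intervals of successive levels are nested.

Each gate below is built for a particular piece, and is *located in* every block that contains that piece. Checks and alarms have the location of their gate. A level-$j$ neuron will be located in exactly one $m_{j+1}$-block.

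At level $1$, each copy reads the inputs through gates enabled by its indicator. It then evaluates all pieces of size at most $m_2$.

At level $j\ge2$, we build the following from level-$j$ gates.

1. For each $m_j$-block $B$, a tree of OR gates combines all level-$j$ alarms located in $B$ into a *trigger*.
2. For each such $B$, one *backup* reads the inputs through gates enabled by the trigger, and evaluates $B$.
3. Each copy imports two signals for each $B$, through gates enabled by its indicator. One is the output of the backup. The other is the value of $B$ in the level-$(j-1)$ copy whose interval contains its own. The copy keeps the first signal if it is nonzero, and the second otherwise.
4. From these values, each copy evaluates the pieces with sizes in $(m_j,m_{j+1}]$.

The output neuron of each level-$k$ copy votes according to its reading, and abstains on $0$.

### C. Reliability, size and energy

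*Size.* Let $W_j$ be the number of level-$j$ neurons. Then $W_1=O(K_1n)$. For $j\ge2$, Eq. (2) gives
$$W_j=O\Big(\sum_{i<j}W_i+n+K_j(1+n/m_j)\Big).$$
The three terms count the alarms and triggers, the backups, and the copies. Since $m_j=K_j=O(n)$ and $k$ is fixed, the total size is $O(K_1n)$, as required.

The same recursion shows that an $m_{j+1}$-block of size $s$ contains $O(K_js)$ level-$j$ neurons. For large $C_0$, a union bound gives
$$\Pr[\text{a level-}j\text{ neuron in a given }m_{j+1}\text{-block is misread}]\le\begin{cases}1/K_{j+1},&j<k,\\ \min(\epsilon,1/K_k),&j=k.\end{cases}\tag{6}$$

*Energy.* A level-$j$ alarm emits $1$ only if a level-$(j-1)$ neuron with the same location is misread. If its check has level $j-1$, that neuron belongs to the checked gate. Otherwise it is the preceding alarm, which emitted $1$ and was read as $0$.

Consider an $m_{j+1}$-block in which no level-$j$ neuron is misread. Within it, the unselected level-$j$ copies are silent. So are the level-$j$ alarms, trigger and backup of any $m_j$-block that contains no misread level-$(j-1)$ neuron. By Eq. (6), any given level-$j$ neuron is therefore nonzero with probability at most $2/K_j$. Its mean-square activity is at most $2\cdot24^2/40^2<1$.

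*Reliability.* For $2\le j\le k+1$, call an $m_j$-block $B$ *$j$-clean* if every check of level below $j$ located in $B$ either holds or has an alarm of level below $j$ that reads $1$. We claim that the selected level-$(j-1)$ copy then has the correct reading for $B$.

Checks of level $j-1$ have no alarms of level below $j$, so they all hold in $B$. Thus every level-$(j-1)$ gate in $B$ acts correctly on the readings of its arguments. This proves the claim for $j=2$. For $j>2$, consider each $m_{j-1}$-block $B'$ in $B$.

- If some level-$(j-1)$ alarm in $B'$ reads $1$, the trigger is on. The backup computes the correct value of $B'$, and the selected copy keeps it.
- Otherwise the backup reads $0$, and $B'$ is $(j-1)$-clean. The selected copy keeps the value from the level below, which is correct by induction.

All values entering step 4 are correct, so the value of $B$ is correct. This proves the claim.

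Finally, suppose that no level-$k$ neuron is misread. By Eq. (6), this has probability at least $1-\epsilon$. All level-$k$ checks then hold. Any other violated check has an alarm that reads $1$, because its level-$k$ alarm fires if all the earlier ones read $0$. The whole formula is therefore $(k+1)$-clean. The selected copy votes correctly and the others abstain, which proves the upper bound of Theorem 2.

## IV. Limits on reliable neural computation

All our lower bounds concern the parity of $n=N+1$ inputs. We first show how much evidence about each input the network must collect (Sec. IV A). We then bound how quickly it can do so, with and without synaptic failure (Secs. IV B and IV C). These bounds hold even if the vote is replaced by an arbitrary function of all the outputs. Section IV D treats the region above threshold.

### A. The evidence needed for parity

In Secs. IV A–C we rescale so that the noise has unit variance and the budget is $\delta=\sigma^{-2}$. Let $P_x$ be the law of the outputs $y$, and let $\mu_v^x$ be the conditional density of $y_v$ given the earlier outputs. Write $\gamma$ for standard Gaussian measure and $D$ for relative entropy. Given any set of earlier outputs, $y_v$ is a mixture of the laws $\mathcal N(a_v,1)$. Convexity and the chain rule therefore give, for any set $U$ of neurons,
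$$D\big(P_x|_U\,\big\|\,\gamma\big)\le|U|\delta/2.\tag{7}$$

A *reader* of $i$ is a neuron with a synapse from $x_i$. In a network of $M$ neurons, there is a set $G$ of at least $n/2$ inputs with at most $r=2kM/n$ readers each. Every input needs a reader, so $r\ge1$. Let $x'$ be $x$ with bit $i$ flipped. For a set $V$ of readers of $i$, define
$$\Lambda_{i,V}=\sum_{v\in V}\log\big(\mu_v^x/\mu_v^{x'}\big).$$

> **Evidence bound.** Suppose parity can be decoded from $y$ with error at most $\epsilon$ on every input. Suppose also that $P_x(|\Lambda_{i,V}|>H)\le1/20$ for all $x$, all $i\in G$ and all $V$. Then, for $n$ large in terms of $k$,
> $$\delta M\ge n\log(n/\epsilon)\qquad\text{or}\qquad H\ge\tfrac1{16}\log(n/\epsilon).\tag{8}$$

To prove this, first let $V$ contain all readers of $i$, so that $\Lambda_{i,V}=\log(dP_x/dP_{x'})$. With $P_x$-probability at least $0.7$, the decoder is correct and $\Lambda_{i,V}\le H$. On $x'$ this event is an error. Hence $\epsilon\ge0.7e^{-H}$, and so $H\ge\frac12\log(1/\epsilon)$. This gives Eq. (8) when $\epsilon\le1/n$.

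Now let $\epsilon>1/n$ and suppose Eq. (8) fails. Then $\delta M<2n\log n$ and $H<\frac18\log n$. Lower bounds for noisy queries [14] exploit the fact that each query concerns a single input, and we reduce to that situation.

Let $m=\lceil n^{1/4}\rceil$. A given neuron reads two members of a random $m$-element subset of $G$ with probability at most $2k^2m^2/n^2$. Fix a subset $G'$ for which at most $2k^2m^2M/n^2$ neurons do so, and call these neurons *shared*. Make the inputs in $G'$ uniformly random, and set the others to $+1$.

Let $P$ be the joint law of inputs and outputs. Let $Q$ be obtained by replacing the conditional density of every shared neuron by the standard Gaussian. By the chain rule and the budget under $P$,
$$D(P\|Q)\le\delta k^2m^2M/n^2=o(1).$$
By Pinsker's inequality, $P$ and $Q$ differ by $o(1)$ in total variation.

Under $Q$, each factor in the density of $y$ involves at most one bit of $G'$. These bits are therefore independent given $y$. The posterior log-odds of bit $i$ has magnitude $|\Lambda_i|$, where $\Lambda_i=\Lambda_{i,V}$ with $V$ its unshared readers. Since $\tanh(t/2)\le1-e^{-t}$ for $t\ge0$,
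$$\big|\mathbb E_Q[\text{parity}\mid y]\big|=\prod_{i\in G'}\tanh(|\Lambda_i|/2)\le\exp\Big(-\sum_{i\in G'}e^{-|\Lambda_i|}\Big).$$
By Markov's inequality, with $P$-probability at least $9/10$, at least half of the $|\Lambda_i|$ are at most $H$. On that event the right side is at most $\exp(-n^{1/8}/2)$. Every decoder thus succeeds with probability at most $\frac12+\frac1{20}+o(1)$ under $Q$, and hence under $P$. This contradicts $\epsilon\le1/4$ and proves Eq. (8).

### B. Lower bound in the presence of synaptic failure

The difficulty is that Eq. (1) constrains a neuron on input $x'$ only in situations that are likely under $x'$. It may react violently to situations that are likely under $x$, as the alarms of Sec. III do. Synaptic failure caps the evidence such a reaction provides.

Let $p>0$, and fix a neuron $v$ whose source neurons form the set $U$. Let $\pi_S$ be the probability that $S$ is its set of surviving synapses. Let $F_S(y_U)$ and $F'_S(y_U)$ be the resulting activities on $x$ and $x'$. Put
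$$h=\sum_S\pi_SF_S^2,\qquad h'=\sum_S\pi_S(F'_S)^2,$$
so that $\mathbb E_xh\le\delta$ and $\mathbb E_{x'}h'\le\delta$.

Joint convexity gives $D(\mu_v^x\|\mu_v^{x'})\le h+h'$. If all synapses fail, the activity is a constant $b$, with $p^kb^2\le\delta$. Thus $\mu_v^{x'}\ge p^k\mathcal N(b,1)$, which gives the second bound $\omega+h+b^2$, where $\omega=k\log(1/p)$. Together,
$$D(\mu_v^x\|\mu_v^{x'})\le h+b^2+g,\qquad g=\min(h',\omega).$$

Relative entropy dominates the squared $L^2$ distance between square roots of densities. By Eq. (7), the square roots of the densities of $y_U$ under $x$ and $x'$ are therefore within $\sqrt{2k\delta}$ of each other. Since $0\le g\le\omega$, the triangle inequality gives
$$\sqrt{\mathbb E_xg}\le\sqrt{\mathbb E_{x'}g}+\sqrt{2k\delta\omega}\le\sqrt\delta\,\big(1+\sqrt{2k\omega}\big).$$
Each reader thus contributes at most $\kappa\delta$ to $\mathbb E_x\Lambda_{i,V}$, where $\kappa=1+p^{-k}+(1+\sqrt{2k\omega})^2$.

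Multiplying the density of $P_x$ by $e^{-\Lambda_{i,V}}$ replaces some conditional densities by others, so $\mathbb E_xe^{-\Lambda_{i,V}}=1$. From $|t|\le t+2e^{-t}$ we obtain $\mathbb E_x|\Lambda_{i,V}|\le\kappa\delta r+2$. We may therefore take $H=20(\kappa\delta r+2)$. Either alternative in Eq. (8) now yields $M\ge c\sigma^2n\log(n/\epsilon)$, the lower bound of Theorem 1.

### C. Lower bound for Gaussian noise alone

Let $p=0$ and fix $\sigma$. We need to know how rare an event can be under $x'$ if it is common under $x$. The following argument, related to the converse in Ref. [11], loses one exponential for each neuron observed. It does not depend on the size of the rest of the network.

> **Comparison of inputs.** Let $U$ consist of $u$ neurons, $1\le u\le k$, and let $0<\eta\le1$. If $P_x(y_U\in E)\ge\eta$, then
> $$P_{x'}(y_U\in E)\ge1/\exp^{(u)}(C/\eta),\tag{9}$$
> where $\exp^{(u)}$ is the $u$-fold iterated exponential.

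By Eq. (7) and data processing, $\eta\log(1/\gamma(E))\le k\delta/2+\log2$. Hence $\beta:=\gamma(E)/u\ge e^{-C/\eta}$.

List $U$ in network order, and set $E_u=E$. For $j<u$, let $E_j$ consist of the prefixes of length $j$ for which a standard Gaussian next coordinate leads into $E_{j+1}$ with probability at least $\beta$. Then $\gamma(E_{j+1})\le\gamma(E_j)+\beta$. It follows that $\gamma(E_1)\ge\beta$, so $E_0$ contains the empty prefix.

Let $1/t_j$ be the $P_{x'}$-probability that the first $j$ outputs of $U$ lie in $E_j$, so $t_0=1$. By Markov's inequality, with probability at least $1/(2t_j)$ this happens and the next neuron of $U$ has activity $a$ with $a^2\le2\delta t_j$. The noise of that neuron is independent of everything before it. Cauchy–Schwarz gives $\mathcal N(a,1)(Y)\ge\gamma(Y)^2e^{-a^2}$ for every measurable $Y\subseteq\mathbb R$. Therefore
$$t_{j+1}\le2t_j\,\beta^{-2}e^{2\delta t_j}.$$
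Induction gives $t_j\le\exp^{(j)}(C/\eta)$ with a larger constant, which proves Eq. (9).

A reader $v$ of $i\in G$ spends one synapse on $x_i$, so it observes at most $k-1$ neurons. Let $a'_v$ be the activity it would have if $x_i$ were flipped and those observations were unchanged. Set $\eta=1/(40r)$. Then
$$P_x\big[(a'_v)^2>2\delta\exp^{(k-1)}(C/\eta)\big]<\eta,$$
since otherwise Eq. (9) would make $v$ exceed its budget on $x'$. (If $v$ observes no neuron, then simply $(a_v')^2\le\delta$.) Under $P_x$,
$$|\Lambda_{i,V}|=\Big|\sum_{v\in V}\big[\tfrac12(a_v-a_v')^2+(a_v-a_v')Z_v\big]\Big|\le\sum_{v\in V}\big[2(a_v')^2+2a_v^2+Z_v^2\big].$$
Apply a union bound to the terms $(a'_v)^2$ and Markov's inequality to the rest, each with failure probability $1/40$. This shows that we may take $H=\exp^{(k-1)}(C'r)$. Either alternative in Eq. (8) gives $r\ge c\log^{(k)}(n/\epsilon)$. As $r=2kM/n$, the proof of Theorem 2 is complete.

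Large spikes are essential to this theorem. If all activities are bounded by $a_{\max}\ge1$ in the original units, each reader contributes at most $2a_{\max}^2\delta$ to $\mathbb E_x\Lambda_{i,V}$. The last paragraph of Sec. IV B then gives $M=\Omega(N\log(N/\epsilon)/a_{\max}^2)$.

### D. The faulty phase

We use a percolation argument of the kind found in Refs. [15,16], together with a polynomial argument from Ref. [17] to handle the vote. Suppose that $|a_v|\le a_{\max}$ always, where $a_{\max}=\infty$ is allowed. We show that parity requires $e^{\Omega(\sqrt n)}$ neurons whenever
$$\lambda:=kq\,\theta<1,\qquad\theta=\Pr\big[|Z|\le a_{\max}/\sigma\big].\tag{10}$$
Taking $a_{\max}=\infty$ gives the last assertion of Theorem 1. Taking $a_{\max}$ finite shows that a peak constraint imposes a threshold in $\sigma$.

For $|a|\le a_{\max}$, the density of $\mathcal N(a,\sigma^2)$ at $y$ is at least the density of $\mathcal N(0,\sigma^2)$ at $|y|+a_{\max}$. The latter function has mass $1-\theta$. We may thus regard each neuron as independently *blocked* with probability $1-\theta$, in which case its output is drawn from a fixed law. Couple all inputs $x$ by using the same underlying randomness.

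Explore backward from a neuron along the surviving synapses of unblocked neurons. Each examined neuron adds at most $k$ new ones, and at most $\lambda$ in conditional expectation. By Hoeffding's inequality, more than $t$ neurons are found with probability at most $\exp(-2(1-\lambda)^2t/k^2)$. With probability at least $7/8$, every output therefore depends on at most $d=O(\log(8M))$ inputs. The total vote is then a polynomial $f(x)$ of degree at most $d$.

If $d\ge n$ we are done. Otherwise let $w=\lfloor(n-d-1)/2\rfloor$. Suppose $f$ errs on fewer than $\sum_{j\le w}\binom nj$ inputs. Then some nonzero multilinear polynomial $g$ of degree at most $w$ vanishes on all of them. The product of $fg^2$ with parity is nonnegative and not identically zero. Yet its mean is zero, because $fg^2$ has degree below $n$, a contradiction.

Thus $f$ errs on a fraction $\frac12-O(d/\sqrt n)$ of the inputs, and the network's average error is at least $7/8$ of this. Error at most $1/4$ requires $d=\Omega(\sqrt n)$, so $M=e^{\Omega(\sqrt n)}$.

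## V. Concluding remarks

Under an average energy budget, the two kinds of noise in Ref. [6] play different roles. Gaussian noise never causes a phase transition, and on its own it costs only an iterated logarithm. Synaptic failure produces both the threshold and the full logarithmic overhead, which appears at every positive failure rate. The spikes in both constructions are moderate, of order $\sqrt{\log(N/\epsilon)}$ for fixed $\sigma$.

Several questions remain. We have not treated the critical point $p=1-1/k$, and the bounds of Theorem 1 can separate when $N<\max(\sigma,L^2)$. We do not know whether point neurons attain the upper bound of Theorem 2. Our backups recompute blocks from the inputs, which relies on the tree structure of a formula, so general circuits would need another idea. Finally, our lower bounds concern worst-case formulas with unencoded inputs and bounded fan-in. They do not exclude the constant overhead recently conjectured for large trained models with dropped connections [18].

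## Appendix A: Detailed construction of the spiking gates

We work in the ideal network, with $kq>1$. As in Ref. [3], expanding graphs restore weakened bundles.

*The relay.* Fix an integer $\ell\ge0$. Let $d$ be least with $(kq)^dq^\ell\ge8$, and put $\Delta=k^d$. Then $\Delta\ge8$ and
$$8\le\Delta q^{d+\ell}\le8k.\tag{A1}$$
Join $R$ input positions to $R$ output positions by $\Delta$ independent random permutations. Let $t=\lfloor\Delta s/2\rfloor$. The probability that some $s$ inputs have all their neighbors among $t$ outputs is at most
$$\binom Rs\binom Rt\Big(\frac tR\Big)^{\Delta s}\le\Big[\frac{eR}s\Big(\frac{e\Delta s}{2R}\Big)^{\Delta/2}\Big]^s\le4^{-s}$$
for $1\le s\le\alpha_\ell R$, where $\alpha_\ell>0$ is a small constant. These probabilities sum to less than one. We can therefore fix a wiring in which every set of $s\le\alpha_\ell R$ inputs has at least $\Delta s/2$ neighbors.

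For each output position, build a private $k$-ary OR tree of depth $d$ on its $\Delta$ sources, followed by a chain of $\ell$ neurons. This *relay* has size $O(R)$. Optionally, one *control* neuron sends an inhibitory synapse to every chain neuron. The relay has two properties.

(a) Suppose the control is absent or silent, and at least $s$ inputs spike, for an integer $s\le\alpha_\ell R$. Then at least $\Delta s/2$ outputs spike independently with probability at least $q^{d+\ell}$ each. By Eq. (A1) and the Chernoff bound, at least $2s$ outputs spike, except with probability $e^{-s/2}$.

(b) By counting paths, the expected number of output spikes is at most $8k$ times the number of input spikes. If the control spikes, this factor falls to $8kp^\ell$, since all $\ell$ inhibitory synapses on a chain must fail.

Put $\rho=\frac12\min(\alpha_0,q)$. By (a), a bounded number of relays with $\ell=0$ turns any fixed positive fraction of spikes into a dense bundle, except with probability $e^{-\Omega(R)}$. We call this *boosting*.

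*SELECT, READ and OR.* At each position $r$, use one neuron that tests, respectively, $y_0\in I$, the conjunction of $S_r$ with $x_i=b$, or the disjunction of $S_r$ and $T_r$. Under the condition in the second column of the table, at least $\rho R$ of these neurons spike independently with probability at least $q^2$. Apply the Chernoff bound and boost.

*AND.* Give each position of $S$ a constant number $\Delta'$ of independent random partners in $T$. Two given sets of size at least $\rho R/2$ contain no pair of partners with probability at most $(1-\rho/2)^{\Delta'\rho R/2}$. For large $\Delta'$ this is below $4^{-R}$, so we can fix a wiring in which all such pairs of sets contain partners.

At position $r$, take the conjunction of $S_r$ with each of its partners, and merge the results by a private OR tree. If both bundles are dense, at least $\rho R/2$ spiking positions have a spiking partner. The corresponding outputs spike independently with probability bounded below. Boost the result.

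*REFRESH.* Let every neuron of $S$ drive its own bundle of $R$ neurons. If that neuron spikes, its bundle is dense except with probability $e^{-\Omega(R)}$, because $\rho\le q/2$. Merge these bundles with fewer than $R$ OR gates.

*UNLESS.* Choose $\ell$ with $8kp^{\rho\ell}\le1/e$. Pass $S$ through $R$ relays in series, with the $r$th relay controlled by $T_r$, and then boost. If $T$ is dense, (b) bounds the expected number of spikes leaving the last of these relays by
$$R(8k)^Rp^{\ell\rho R}\le Re^{-R}.$$
If $T$ is silent and $S$ is dense, (a) keeps at least $s=\lfloor\min(\rho,\alpha_\ell)R\rfloor$ spikes throughout, except with probability $Re^{-s/2}$. Boosting then makes the output dense.

For all six gates, the total failure probability is at most $e^{-cR}$ once $R$ is large. No neuron beyond the first layer of a gate can spike without an excitatory spike from within that gate. This gives the third column of the table.
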